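# A Pigeonhole Proof of the Impossibility Theorems for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In domain adaptation, a learner sees labeled data from one distribution and unlabeled data from another, and must predict well on the second. Ben-David, Lu, Luu and Pál gave two theorems saying that covariate shift does not make this possible, whether it is combined with a hypothesis that is good for both distributions or with closeness of the unlabeled distributions. The theorems concern general hypothesis classes, and their proofs were sketched for thresholds on the line. We give short, complete proofs for general classes, using only the pigeonhole principle. The first theorem needs two point masses and holds for every class with at least three members. The second follows from a single coloring, to which we apply Ramsey's theorem.

## 1 Introduction

A classifier is often trained on one population and then used on another. When no labels from the second population are available, any guarantee for such *domain adaptation* (DA) has to rest on an assumption that ties the two together.

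Ben-David et al. (2010) examined three such assumptions:

- Both populations follow the same labeling rule (*covariate shift*).
- The unlabeled distributions look alike to the hypothesis class $H$ (small $d_{H\Delta H}$).
- Some member of $H$ is accurate on both populations (small $\lambda_H$).

The last two together are enough for learning (Ben-David et al., 2006). The main result of the 2010 paper is a pair of theorems stating that covariate shift cannot take the place of either one. We ask how little is needed to prove this pair of theorems for all the classes they cover.

### 1.1 Related work

The argument of Ben-David et al. (2010) confronts the learner with two target labelings that it cannot tell apart. We keep that idea and change the distributions to which it is applied. For their first theorem, they splice three examples on the unit interval, combining a continuous source with two interleaved grids. For the second, they place the source and target on alternate points of a grid. This uses the order structure of thresholds, and the passage to an arbitrary class of finite VC dimension is not given. The survey of Redko et al. (2020) restates both theorems. Related negative results are due to Ben-David and Urner (2012) and Johansson et al. (2019).

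The general case of the second theorem calls for two distributions that have disjoint supports and still look alike to $H$. Livni and Mansour (2019) construct such distributions, for another purpose, by a boosting-type argument. They can also be obtained from the random swapping argument of Vapnik and Chervonenkis (1971), which combines the Sauer–Shelah lemma, an exponential tail bound and a union bound.

We borrow a different idea, from the model theory of Shelah and Poizat: a formula of finite VC dimension alternates boundedly often along an indiscernible sequence (see Simon, 2015, Lemma 2.7 and the discussion after it). Its finite form, in which sets are colored by a missing pattern, appears in (Lángi et al., 2016, Section 4). To our knowledge it has not been applied to these theorems. The observation that two of any three hypotheses agree at a given point is used for a related no-free-lunch result in (Yang et al., 2026, proof of Theorem 12).

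### 1.2 Our Results

We prove the first theorem with one source point and one target point. This weakens its hypothesis to $|H|\ge 3$ and improves its conclusion from $\lambda_H\le\epsilon$ to $\lambda_H=0$.

We prove the second theorem for every class of finite VC dimension, by finding points along which the alternating construction works just as it does for thresholds. The proof uses no growth-function bound, concentration inequality or minimax theorem. Its only tool is Ramsey's theorem, whose short proof we include.

Sections 2 and 3 give the definitions and this tool. Section 4 contains the step shared by both theorems, along with an example that clarifies how the second must be read. Section 5 proves the theorems.

## 2 Preliminary Definitions and Notation

Let $X$ be a set and $H$ a nonempty class of functions $X\to\{0,1\}$. The class has *VC dimension at most $k$* if, on every $k+1$ distinct points, some pattern in $\{0,1\}^{k+1}$ is produced by no member of $H$.

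For a distribution $R$ over $X\times\{0,1\}$, write $R_X$ for its marginal on $X$, and put
$$\mathrm{Err}^R(h)=\Pr_{(x,y)\sim R}[h(x)\ne y],\qquad \mathrm{Err}^R(H)=\inf_{h\in H}\mathrm{Err}^R(h).$$
For a distribution $P$ over $X$ and $f:X\to\{0,1\}$, let $P_f$ be the law of $(x,f(x))$ when $x\sim P$.

**Definition 1** (Learner)**.** A *DA learner* $A$ maps a labeled sample $L$ and an unlabeled sample $U$ to a function $A(L,U):X\to\{0,1\}$, not necessarily in $H$. For source $Q$ and target $R$, the samples $L\sim Q^m$ and $U\sim (R_X)^n$ are drawn independently.

## 3 Assumptions and Tools

**Covariate Shift.** A source $Q$ and target $R$ satisfy this assumption if they share a conditional distribution of the label given the point. In particular, it holds if $Q=(Q_X)_f$ and $R=(R_X)_f$ for a single function $f$.

**Distance Between the Marginals.** Let $H\Delta H$ consist of the sets $\{x:h(x)\ne h'(x)\}$ with $h,h'\in H$. Then
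$$d_{H\Delta H}(R_X,Q_X)=2\sup_{D\in H\Delta H}|R_X(D)-Q_X(D)|.$$

**Joint Error.** This is the quantity
$$\lambda_H(R,Q)=\inf_{h\in H}\big[\mathrm{Err}^R(h)+\mathrm{Err}^Q(h)\big].$$

**Definition 2** (Sufficiency)**.** Let $p$ be one of these two parameters. *Covariate shift plus small $p$ suffices for DA* if some learner $A$ has the following property. For all $\alpha,\delta>0$ there are $p_0>0$ and $m,n$ such that, whenever $Q,R$ satisfy covariate shift and $p<p_0$,
$$\Pr\big[\mathrm{Err}^R(A(L,U))\le \mathrm{Err}^R(H)+\alpha\big]\ge 1-\delta .$$

### 3.1 Ramsey's Theorem

**Fact** (Ramsey, 1930)**.** *For all positive integers $t,c,s$ there is an integer $\mathrm{Ram}(t,c,s)$ with the following property. If the $t$-element subsets of a set of that size are colored with $c$ colors, then some $s$ points have all their $t$-element subsets in one color.*

*Proof.* We give the standard induction on $t$. The case $t=1$ is the pigeonhole principle. For $t>1$, put $\ell_0=t$ and $\ell_{j+1}=1+\mathrm{Ram}(t-1,c,\ell_j)$, and start with $\ell_{cs}$ points. In round $i=1,\dots,cs$, remove a point $z_i$ and give each $(t-1)$-subset $B$ of the remaining points the color of $B\cup\{z_i\}$. Keep $\ell_{cs-i}$ of the remaining points whose $(t-1)$-subsets all have one color, $\gamma_i$. Now any $t$-subset of $\{z_1,\dots,z_{cs}\}$ whose earliest point is $z_i$ has color $\gamma_i$. Choose $s$ points $z_i$ with the same $\gamma_i$. □

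## 4 Demonstrating the Effect of Disjoint Supports

Both theorems conclude that a learner fails, in the sense that
$$\Pr_{L\sim Q^m,\;U\sim P^n}\Big[\mathrm{Err}^{P_f}(A(L,U))\ge \tfrac12\Big]\ge\tfrac12. \tag{$*$}$$
The two-labelings argument of Ben-David et al. (2010) yields this from disjoint supports alone.

**Lemma 1** (Disjoint Supports)**.** *Let $S,T\subseteq X$ be disjoint, finite and nonempty. Let $g:X\to\{0,1\}$, and let $g'$ be $g$ with its values on $T$ flipped. Let $Q$ be uniform on $\{(x,g(x)):x\in S\}$ and $P$ uniform on $T$. For every learner $A$ and all $m,n>0$ there is $f\in\{g,g'\}$ such that $P_f$ and $Q$ satisfy covariate shift and $(*)$ holds.*

*Proof.* Since $g=g'$ on $S$, both choices of $f$ give $Q=(Q_X)_f$, and hence covariate shift. The errors of any classifier on $P_g$ and $P_{g'}$ sum to $1$. So the events in $(*)$ for $f=g$ and $f=g'$ together cover all outcomes $(L,U)$. The law of $(L,U)$ does not depend on $f$, so one of the two events has probability at least $1/2$. □

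The same proof applies to a randomized learner, with its coins included in the outcome.

The second theorem of Ben-David et al. (2010) assumes that the VC dimension is "much smaller" than $|X|$. It asserts $(*)$ with arbitrarily small $d_{H\Delta H}$, and describes this as insufficiency for DA. The next example, which the proofs do not use, shows how these two phrases have to be understood.

**Example 3** (Point Indicators)**.** Let $X$ be finite or countable, and let $H$ consist of the zero function and the indicators $1_x$ of single points. Its VC dimension is $1$, and every singleton lies in $H\Delta H$. Observe the following.

1. *The required size of $X$ must depend on the desired distance.* Let $X$ be finite. Suppose $Q,P$ are such that every learner satisfies $(*)$ for some $f$ obeying covariate shift. All such $f$ agree on the support of $Q_X$, and some learner always outputs those labels there. Hence $P$ puts mass at least $1/2$ outside that support, and mass at least $1/(2|X|)$ on one point outside it. Thus $d_{H\Delta H}(P,Q_X)\ge 1/|X|$.

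2. *Insufficiency in the relative sense of Definition 2 does not hold for every class.* Let $X$ be infinite. Suppose $Q,R$ share the conditional probability $\eta(x)=\Pr[y=1\mid x]$ and have $d_{H\Delta H}(R_X,Q_X)\le p$. The difference
$$\mathrm{Err}^R(1_x)-\mathrm{Err}^R(0)=R_X(\{x\})\,(1-2\eta(x))$$
changes by at most $p/2$ when $R$ is replaced by $Q$. So the excess error of any $h\in H$ over the best in $H$ changes by at most $p$, and ordinary agnostic learning of $H$ on the source meets Definition 2.

Accordingly, Theorem 2 proves the assertion $(*)$ for every class of finite VC dimension on a large enough domain. It also proves insufficiency in the relative sense under a mild condition that excludes this example.

## 5 Impossibility Results

**Theorem 1** (Covariate Shift with Small $\lambda_H$)**.** *Suppose $|H|\ge3$. There are distributions $Q$ over $X\times\{0,1\}$ and $P$ over $X$ such that, for every DA learner $A$ and all $m,n>0$, some $f:X\to\{0,1\}$ has these properties:*

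1. *$\lambda_H(P_f,Q)=0$.*
2. *Covariate shift holds for $P_f$ and $Q$.*
3. *The learner fails as in $(*)$.*

*Consequently, covariate shift plus small $\lambda_H$ does not suffice for DA.*

*Proof.* Fix any $a\in X$. Among three distinct members of $H$, two agree at $a$. Call them $h,h'$, and let $b$ be a point where they differ. Lemma 1 with $S=\{a\}$, $T=\{b\}$ and $g=h$ gives (2) and (3). On $\{a,b\}$ the function $f$ coincides with $h$ or with $h'$, which gives (1). Since $\mathrm{Err}^{P_f}(H)=0$, Definition 2 fails for $\alpha=\delta=1/4$. □

The original theorem assumes that the traces of $H$ on some subset of $X$ form a chain of more than two sets. That implies $|H|\ge3$, so the original statement follows.

**Theorem 2** (Covariate Shift with Small $d_{H\Delta H}$)**.** *For every integer $k\ge0$ and every $\epsilon>0$ there is an integer $N$ for which the following holds. Suppose $H$ has VC dimension at most $k$ and $|X|\ge N$, as is the case for any infinite $X$. There are distributions $Q$ over $X\times\{0,1\}$ and $P$ over $X$ such that, for every DA learner $A$ and all $m,n>0$, some $f:X\to\{0,1\}$ has these properties:*

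1. *$d_{H\Delta H}(P,Q_X)\le\epsilon$.*
2. *Covariate shift holds for $P_f$ and $Q$.*
3. *The learner fails as in $(*)$.*

*If two members of $H$ disagree on at least $N$ points, one can also have $\mathrm{Err}^Q(H)=\mathrm{Err}^{P_f}(H)=0$. Consequently, if the sizes of the sets in $H\Delta H$ have no finite bound, covariate shift plus small $d_{H\Delta H}$ does not suffice for DA.*

*Proof.* Fix an integer $r>\max(k,4k/\epsilon)$ and let $N=\mathrm{Ram}(k+1,2^{k+1},2r)$. Take any $N$ points of $X$ and order them. Color each set $x_1<\dots<x_{k+1}$ of these points by a pattern in $\{0,1\}^{k+1}$ that no member of $H$ produces on it. Ramsey's theorem gives a pattern $w$ and points
$$a_1<b_1<a_2<b_2<\dots<a_r<b_r$$
such that no member of $H$ produces $w$ on any increasing subsequence of them.

Say that $h$ *splits* the pair $(a_i,b_i)$ if $h(a_i)\ne h(b_i)$. Each $h\in H$ splits at most $k$ pairs. Otherwise, for $j=1,\dots,k+1$ we could pick from the $j$-th split pair the point where $h$ equals $w_j$, and $h$ would produce $w$.

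Lemma 1 with $S=\{a_1,\dots,a_r\}$, $T=\{b_1,\dots,b_r\}$ and any $g$ gives (2) and (3). For (1), let $D=\{x:h(x)\ne h'(x)\}$ with $h,h'\in H$. A pair split by neither $h$ nor $h'$ lies wholly inside or wholly outside $D$, and at most $2k$ pairs remain. Hence
$$2\,|P(D)-Q_X(D)|\le 4k/r\le\epsilon .$$

Finally, suppose $h_0,h_1\in H$ disagree on at least $N$ points. Start from $N$ such points and take $g=h_0$. Then $Q$ is labeled by $h_0$, and on $T$ the function $f$ coincides with $h_0$ or with $h_1$. So $\mathrm{Err}^Q(H)=\mathrm{Err}^{P_f}(H)=0$. If this can be done for every $\epsilon$, Definition 2 fails for $\alpha=\delta=1/4$. □

The condition in the last sentence of the theorem holds for thresholds and halfspaces, and for any class on an infinite domain that contains both constants.

**Remark** (Size of a Finite Domain)**.** The original theorem specifies no value of $N$, and the value above is very large. For $k\ge1$ and $\epsilon\le1$, the classical counting argument gives $N=O(k\epsilon^{-2}\log(2/\epsilon))$, at the price of two more tools.

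Take any $r\ge k$ disjoint pairs, and let independent fair coins decide which point of each pair goes to $S$ and which to $T$. A class of VC dimension at most $k$ has at most $(2er/k)^k$ traces on $2r$ points (Sauer, 1972; Shelah, 1972), so $H\Delta H$ has at most $(2er/k)^{2k}$. For a fixed trace $D$, the difference $P(D)-Q_X(D)$ is an average of $r$ independent mean-zero variables in $[-1,1]$. Such an average exceeds $\epsilon/2$ in absolute value with probability at most $2e^{-\epsilon^2r/8}$ (Hoeffding, 1963). Some outcome of the coins therefore satisfies (1) once
$$2\,(2er/k)^{2k}\,e^{-\epsilon^2r/8}<1.$$
This holds for $r=\lceil Ck\epsilon^{-2}\ln(2/\epsilon)\rceil$ with a large absolute constant $C$. Take $N=2r$; the rest of the proof is unchanged.

## 6 Conclusion

Both impossibility theorems come from one fact: when the source and target have disjoint supports, covariate shift says nothing about the target labels. What remains is to choose the supports so that the other assumption holds as well.

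1. For small $\lambda_H$, take one point where two hypotheses agree and one where they differ.
2. For small $d_{H\Delta H}$, take alternate points of a sequence along which $H$ omits a fixed pattern.

The first choice exists in every class with three members. The second exists in every class of finite VC dimension on a large enough domain.

## References

S. Ben-David, J. Blitzer, K. Crammer, and F. Pereira. Analysis of representations for domain adaptation. In *NIPS*, pages 137–144, 2006.

S. Ben-David, T. Lu, T. Luu, and D. Pál. Impossibility theorems for domain adaptation. In *AISTATS*, pages 129–136, 2010.

S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. In *ALT*, 2012.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

F. D. Johansson, D. Sontag, and R. Ranganath. Support and invertibility in domain-invariant representations. In *AISTATS*, 2019.

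Z. Lángi, M. Naszódi, J. Pach, G. Tardos, and G. Tóth. Separation with restricted families of sets. *Journal of Combinatorial Theory, Series A*, 144, 2016. arXiv:1508.05504.

R. Livni and Y. Mansour. Graph-based discriminators: Sample complexity and expressiveness. In *NeurIPS*, 2019.

F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30:264–286, 1930.

I. Redko, E. Morvant, A. Habrard, M. Sebban, and Y. Bennani. A survey on domain adaptation theory: Learning bounds and theoretical guarantees. arXiv:2004.11829, 2020.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.

P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015. arXiv:1208.3944.

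V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

C. Yang, Z. Li, S. Ben-David, and N. Srebro. Hierarchical domain generalization. arXiv:2607.16528, 2026.
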